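# A Short Proof of the Asymptotics for a Convex Dissipative System with Linear and Gradient-Driven Damping

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the convergence theorems of Wu and Xue for the equation
$$\ddot x(t)+\lambda\dot x(t)+\nabla f\big(\dot x(t)\big)+\nabla\Phi\big(x(t)\big)=0$$
in a real Hilbert space. Here $\lambda>0$, the functions $f$ and $\Phi$ are convex with gradients Lipschitz on bounded sets, and $f$ is minimal at $0$. If $\Phi$ is coercive and $\nabla f(v)=O(|v|^2)$ near $0$, every trajectory converges weakly to a minimizer. If $\nabla\Phi$ is uniformly monotone of order $m>1$, the energy decays exponentially for $m\le2$ and is $O(t^{-m/(m-2)})$ for $m>2$, with no further condition on $f$. All the rates come from differentiating one quotient, the virial divided by the energy.

**Keywords:** dissipative dynamical systems, nonlinear damping, energy decay, convex minimization.

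**AMS Subject Classification:** 34G20; 34D05; 37N40.

## 1 Introduction

Throughout, $H$ is a real Hilbert space, $\langle\cdot,\cdot\rangle$ is its scalar product and $|\cdot|$ its norm. Given $\lambda>0$ and convex functions $f,\Phi:H\to\mathbb R$, we consider
$$(GD)\qquad \ddot x(t)+\lambda\dot x(t)+\nabla f\big(\dot x(t)\big)+\nabla\Phi\big(x(t)\big)=0 .$$
We assume that both gradients are Lipschitz on bounded sets, that $f$ is minimal at $0$, and that $\Phi$ is bounded below. The energy of a trajectory, measured from its lowest possible level, is
$$E(t)=\tfrac12|\dot x(t)|^2+\Phi\big(x(t)\big)-\inf\Phi .$$

For $f=0$ this is the heavy ball with friction. Alvarez [1] showed that its trajectories converge weakly when $\Phi$ has a minimizer, and Haraux and Jendoubi [8] allowed an integrable source term. Wu and Xue [12] proved two convergence theorems for $(GD)$ with $f\in C^2$. The first [12, Theorems 3 and 4] gives convergence of the values to $\min\Phi$ and weak convergence to a minimizer, provided that $\Phi$ is coercive and $\nabla f(v)=O(|v|^2)$ near $0$. The second [12, Theorem 5] concerns potentials $\Phi\in C^2$ such that, for some $\alpha>0$ and $m>1$,
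$$\langle\nabla\Phi(u)-\nabla\Phi(w),u-w\rangle\ge\alpha|u-w|^m\qquad\text{for all }u,w\in H. \tag{1.1}$$
When $m>2$ it also requires $|\nabla f(v)|/|v|^{2-2/m}$ to have a finite limit at $0$. Its conclusion is that, for some $K,r>0$ and all large $t$,
$$E(t)\le Ke^{-rt}\quad(m\le2),\qquad E(t)\le(K+rt)^{-2/(m-2)}\quad(m>2). \tag{1.2}$$
The proof in [12] first differentiates $(GD)$ to obtain convergence, and then treats the two ranges of $m$ by separate arguments, each with several parameters to adjust.

Three methods are standard for estimates of this kind. Let $z$ be a minimizer of $\Phi$ and put $p=\langle x-z,\dot x\rangle$.

- The perturbed energy method uses $E+\varepsilon E^\gamma p$; see Haraux and Zuazua [9], and Ghisi, Gobbino and Haraux [6, Theorem 3.3], whose computation for superlinear damping is the closest to ours. One selects $\gamma$, shows for small $\varepsilon$ that the new function is comparable to $E$, and derives a closed differential inequality for it. For strongly convex potentials with gradient-driven damping, see Attouch, Boţ and Csetnek [2].
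- The Łojasiewicz method perturbs $E$ by a small term involving $\langle\nabla\Phi(x),\dot x\rangle$ and also needs a gradient inequality [3, 4, 7].
- The multiplier method tests the equation against $E^\gamma(x-z)$ with a suitable $\gamma\ge0$, and then applies a lemma on integral inequalities [10].

Our observation is that one should take $\gamma=-1$, whatever the value of $m$. The classical bound for $\dot p$ contains the term $-E$, so the bound for the derivative of $p/E$ contains the constant $-1$. One integration then bounds the elapsed time by an explicit function of the energy. No small parameter, comparison of two energies, gradient inequality or Gronwall-type lemma is needed, and convergence does not have to be known beforehand. We have not seen this choice used for the problem.

This one computation (Lemma 1) proves (1.2) for every $m>1$, without the $C^2$ assumptions and without the limit condition on $\nabla f$. It replaces the exponent $2/(m-2)$ by the optimal $m/(m-2)$, which is familiar from the methods above and for which we claim no priority. The same lemma gives the minimizing property in the first theorem. Weak convergence then follows by a short classical argument, for which we use the auxiliary function of [1] and [5, Proposition 3.1] and the idea of Opial [11].

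Section 2 contains the assumptions and the lemma. Weak convergence is proved in Section 3. Section 4 gives the rates and an example showing that the polynomial rate is attained.

## 2 The Mechanical Energy and the Virial

The following assumptions are in force from now on.

$(\mathcal A_\Phi)$ The function $\Phi$ is $C^1$ and bounded below, and $\nabla\Phi$ is Lipschitz on bounded sets.

$(\mathcal A_f)$ The function $f$ is $C^1$ and convex, $\min f=f(0)$, and $\nabla f$ is Lipschitz on bounded sets.

By the Cauchy–Lipschitz theorem, each initial state in $H\times H$ determines a unique maximal $C^2$ solution of $(GD)$, which can be continued as long as $(x,\dot x)$ stays bounded. Since $\nabla f$ is monotone and vanishes at $0$,
$$-\dot E=\lambda|\dot x|^2+\langle\nabla f(\dot x),\dot x\rangle\ge\lambda|\dot x|^2. \tag{2.1}$$
Thus $E$ is nonincreasing, and for some constant $L$ we have
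$$|\dot x|\le\sqrt{2E}\le\sqrt{2E(0)},\qquad|\nabla f(\dot x)|\le L|\dot x|. \tag{2.2}$$
In particular, $x$ is bounded on bounded time intervals, so the solution exists on $[0,+\infty)$. Constants below may depend on the trajectory, but never on $t$.

Suppose that $\Phi$ is convex and has a minimizer $z$. In mechanical terms, $p=\langle x-z,\dot x\rangle$ is the virial about $z$. Convexity gives
$$\langle\nabla\Phi(x),x-z\rangle\ge\Phi(x)-\Phi(z)=E-\tfrac12|\dot x|^2,$$
and so, by $(GD)$,
$$\dot p=|\dot x|^2+\langle\ddot x,x-z\rangle\le-E+\tfrac32|\dot x|^2-\langle\lambda\dot x+\nabla f(\dot x),x-z\rangle. \tag{2.3}$$

**Lemma 1.** *Assume $(\mathcal A_\Phi)$ and $(\mathcal A_f)$, and let $\Phi$ be convex with a minimizer $z$. Let $x$ be a trajectory of $(GD)$ such that, for some $M>0$ and $\theta\in[0,\frac12]$,*
$$|x(t)-z|\le ME(t)^\theta\qquad\text{whenever }E(t)>0 .$$
*Then there are $C,r>0$ such that, for all $t>0$,*
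$$E(t)\le Ct^{-1/(1-2\theta)}\quad\text{if }\theta<\tfrac12,\qquad E(t)\le Ce^{-rt}\quad\text{if }\theta=\tfrac12 .$$

*Proof.* It suffices to consider times $t$ with $E(t)>0$, and then $E>0$ on $[0,t]$. By (2.2) we may enlarge $M$, independently of $t$, so that also $|\dot x|\le ME^\theta$. With $N=(\frac32+\lambda+L)M$, we obtain from (2.2) and (2.3)
$$|p|\le M^2E^{2\theta},\qquad \dot p\le-E+N|\dot x|E^\theta .$$
Therefore
$$\frac{d}{dt}\Big(\frac pE\Big)=\frac{\dot p}{E}-\frac{p\dot E}{E^2}\le-1+N|\dot x|E^{\theta-1}+M^2E^{2\theta-2}|\dot E|\le-\frac12+BE^{2\theta-2}|\dot E|,$$
where $B=M^2+N^2/(2\lambda)$. The last step uses $a\le\frac12+\frac12a^2$ for $a=N|\dot x|E^{\theta-1}$, followed by (2.1).

Integrate over $[0,t]$. Since $E$ is nonincreasing and $2\theta-1\le0$, we have $|p/E|\le M^2E(t)^{2\theta-1}$ at both endpoints. Hence
$$\frac t2\le2M^2E(t)^{2\theta-1}+B\int_{E(t)}^{E(0)}s^{2\theta-2}\,ds .$$
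For $\theta<\frac12$ the right side is at most $\big(2M^2+\frac B{1-2\theta}\big)E(t)^{2\theta-1}$. For $\theta=\frac12$ it equals $2M^2+B\ln\big(E(0)/E(t)\big)$. Solving for $E(t)$ gives the two estimates. $\square$

## 3 Weak Convergence Results

The case $\theta=0$ of the lemma leads to Theorems 3 and 4 of [12].

**Theorem 1.** *Assume $(\mathcal A_\Phi)$ and $(\mathcal A_f)$, and let $\Phi$ be convex and coercive. Then every trajectory of $(GD)$ satisfies $E(t)=O(1/t)$; in particular, $\dot x(t)\to0$ and $\Phi(x(t))\to\min\Phi$. If moreover there are $c\ge0$ and $\rho>0$ such that*
$$|\nabla f(v)|\le c|v|^2\qquad\text{for }|v|<\rho, \tag{3.1}$$
*then $x(t)$ converges weakly to a minimizer of $\Phi$ as $t\to+\infty$.*

*Proof.* Being convex and continuous, $\Phi$ is weakly lower semicontinuous, so by coercivity it has minimizers. Let $z$ be any of them. Coercivity and $E\le E(0)$ show that $x$ is bounded, so Lemma 1 with $\theta=0$ gives $E(t)=O(1/t)$.

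Now assume (3.1). Together with (2.2), it gives $|\nabla f(\dot x)|\le\max\{c,L/\rho\}|\dot x|^2$ at all times. By (2.3) and (2.1), the bounded function $h=p+\frac\lambda2|x-z|^2$ satisfies
$$\dot h\le\tfrac32|\dot x|^2+|\nabla f(\dot x)|\,|x-z|\le-C\dot E \tag{3.2}$$
for some $C>0$. So $h+CE$ is nonincreasing and has a finite limit. As $E\to0$ and $p\to0$, the distance $|x(t)-z|$ has a limit too.

We finish with Opial's argument. By weak lower semicontinuity, every weak limit of a sequence $x(t_n)$ with $t_n\to+\infty$ is a minimizer. If $z$ and $z'$ are two such limits, then
$$2\langle x(t),z-z'\rangle=|x(t)-z'|^2-|x(t)-z|^2+|z|^2-|z'|^2$$
converges. Evaluating its limit along the two sequences gives $\langle z,z-z'\rangle=\langle z',z-z'\rangle$, that is, $z=z'$. The bounded trajectory thus has exactly one weak sequential cluster point, and converges weakly to it. $\square$

*Remark 1.* The exponent $2$ in (3.1) can be replaced by any $q\in(1,2)$. The first inequality in (3.2) then gives $\dot h\le C|\dot x|^q$, so $h$ still converges provided that $|\dot x|^q$ is integrable. Where $E=0$ we have $\dot x=0$. Elsewhere, distinguishing $|\dot x|\le E$ from $|\dot x|>E$, we get
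$$|\dot x|^q\le E^q+E^{q-2}|\dot x|^2\le E^q+\lambda^{-1}E^{q-2}|\dot E| .$$
The first term is bounded and $O(t^{-q})$, and the second has integral at most $E(0)^{q-1}/(\lambda(q-1))$.

## 4 Strong Convergence Results

Positive values of $\theta$ give Theorem 5 of [12], in a stronger form.

**Theorem 2.** *Assume $(\mathcal A_\Phi)$, $(\mathcal A_f)$ and (1.1) with $\alpha>0$ and $m>1$. Then $\Phi$ has a unique minimizer $\bar x$, and every trajectory of $(GD)$ converges strongly to it. More precisely, $|x(t)-\bar x|^m\le\frac m\alpha E(t)$, and there are $C,r>0$ such that, for all $t>0$,*
$$E(t)\le Ce^{-rt}\quad\text{if }1<m\le2,\qquad E(t)\le Ct^{-m/(m-2)}\quad\text{if }m>2. \tag{4.1}$$
*In particular, (1.2) holds for all large $t$.*

*Proof.* For $u,w\in H$, condition (1.1) gives
$$\Phi(u)-\Phi(w)-\langle\nabla\Phi(w),u-w\rangle=\int_0^1\big\langle\nabla\Phi(w+s(u-w))-\nabla\Phi(w),u-w\big\rangle\,ds\ge\frac\alpha m|u-w|^m .$$
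Thus $\Phi$ is convex. Taking $w=0$ and using $m>1$, we see that it is coercive, so it has a minimizer $\bar x$. Taking $w=\bar x$ shows that the minimizer is unique and that $|x-\bar x|^m\le\frac m\alpha E$.

Since $E$ is bounded, Lemma 1 applies with $z=\bar x$ and $\theta=\min\{\frac1m,\frac12\}$, and yields (4.1). Finally, for $m>2$ and large $t$,
$$Ct^{-m/(m-2)}=\frac Ct\,t^{-2/(m-2)}\le(1+t)^{-2/(m-2)},$$
which gives (1.2). $\square$

*Remark 2.* The range $1<m<2$ is included to match [12]. In that range, (1.1) is compatible with a locally Lipschitz gradient only when $H=\{0\}$, as one sees by letting $u\to w$.

The exponent in (4.1) cannot be increased for any $m>2$. The following family extends [12, Example 1], which is the case $m=3$.

*Example 1.* Let $H=\mathbb R$, $\lambda=1$ and $m>2$. Put $a=\frac1{m-2}$, $q=\frac{a+2}{a+1}$, and
$$\Phi(u)=\frac am|u|^m,\qquad f(v)=\frac{(a+1)a^{1-q}}{q+1}|v|^{q+1}.$$
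The assumptions of Theorem 2 hold with $\alpha=2^{2-m}a$. The function $x(t)=(1+t)^{-a}$ satisfies $\dot x+\Phi'(x)=0$ and $\ddot x+f'(\dot x)=0$, so it solves $(GD)$. Its energy is at least
$$\Phi\big(x(t)\big)=\frac am(1+t)^{-m/(m-2)} .$$
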